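# CONDITIONAL DENSITY FUNCTIONS THAT ARE SYMMETRIC IN BOTH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

We study bivariate densities for which the conditional densities of $Y$ given $X$ and of $X$ given $Y$ are all symmetric. In the classical smooth examples, the regression curves belong to a few parametric families. We prove that every infinitely differentiable function is the regression function of such a density on a short interval around any point where its derivative is non-zero. The density may be taken smooth and log-concave, with bounded support. If the function is analytic, the reverse regression and the density inside its support may be taken analytic. The proof settles a small divisor convergence problem of the type raised by Treschev for billiards. It also yields an infinite-dimensional collection of time-reversible nonlinear Markov chains, on bounded intervals, with symmetric one-step forecast densities. Conversely, a smooth conditional density with convex support and non-vanishing local dependence admits at most a two-parameter family of smooth marginals for which the reverse conditional densities are symmetric about a smooth curve.

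Keywords: Conditional specification; Conditional symmetry; Direction of dependence; Integrable maps; Small divisors; Time reversibility

## 1 INTRODUCTION

This paper pursues two aims. The first is to find which regression curves are possible when the conditional densities of a pair $(X,Y)$ are symmetric in both directions. The second is to find how far symmetry can tell the two directions apart.

Hyndman and Yao (2002) proposed a test of the hypothesis that a conditional density $g(y|x)$ is symmetric about an unspecified centre $u(x)$, and applied it to nonlinear time series. Their test can equally be run with the variables exchanged, which for a time series means backwards in time. Suppose symmetry holds both ways, at every value of the conditioning variable. Then the joint density $p$ satisfies

$$p(x,2u(x)-y)=p(x,y)=p(2v(y)-x,y) \tag{1.1}$$

for two functions $u$ and $v$, which are the two regression functions whenever these exist.

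There are good reasons to expect (1.1) to be very restrictive. Among linear processes, time reversibility essentially forces normality (Weiss, 1975). Additive noise models hold in both directions only in exceptional cases (Hoyer *et al.*, 2009), and symmetry of the noise has itself been used to identify causal direction (Lin *et al.*, 2025). The classical solutions of (1.1) either have linear centres, as the elliptical densities do, or have centres that are ratios of quadratics, as the densities with normal conditionals do; see Gelman and Meng (1991) and Arnold, Castillo and Sarabia (2001).

The theory of dynamical systems points the same way. The two reflections in (1.1) compose to an area-preserving map, and $p$ is a conserved quantity of that map. The densities with normal conditionals correspond to the integrable maps of McMillan (1971). Under an assumption on how the conserved quantity depends on a small parameter, Suris (1989) showed that the only such maps with $u=v$ are McMillan's and their exponential and trigonometric analogues.

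We show that, locally, (1.1) places no restriction on a smooth regression function with non-zero slope. This remains true when analyticity is required. In the time-reversible case $u=v$, the analytic solutions still cannot be described by finitely many parameters.

Our solutions are those for which the composed map is conjugate to an irrational rotation. Treschev (2013) looked for billiards with this property. He found formal power series and numerical evidence of their convergence, and Wang and Zhang (2022) proved that his series are of Gevrey class. We prove convergence for the equation that arises from (1.1); we know of no earlier proof of this. We do not treat billiards.

The analytic proof uses Newton's method in the manner of Moser (1962) and Levi and Moser (2001). The new ingredient is a choice of complex domains on which the unknown regression function can be corrected with an arbitrarily small loss of domain (Lemmas 4 and 5). In the smooth case we combine an integral transform with the Nash–Moser theorem, a strategy used by Guillemin (1976) for Zoll surfaces.

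Section 2 states the existence theorem and reduces it to a functional equation. Section 3 treats reversible time series, and Section 4 the direction of dependence. Two examples are worked out in Section 5. The theorems are proved in the Appendix.

## 2 SYMMETRY IN BOTH DIRECTIONS

Throughout, "smooth" means infinitely differentiable and "analytic" means real analytic.

### 2.1 Curved Elliptical Families

Let $K\subset\mathbb R^2$ be compact and convex with non-empty interior. Let $Q$ be a smooth function on $K$ with positive definite Hessian and minimum value 0, equal to 1 on the boundary. We call $(K,Q)$ a **curved elliptical family with centres $u$ and $v$** if $K$ and $Q$ are invariant under both maps

$$(x,y)\mapsto(x,2u(x)-y),\qquad (x,y)\mapsto(2v(y)-x,y).$$

Every density equal to $\varphi(Q)$ on $K$ and to zero elsewhere then satisfies (1.1). As for ordinary elliptical densities, the profile $\varphi$ is arbitrary. The choice

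$$p\propto\exp\{-1/(1-Q)\}\quad\text{inside }K \tag{2.1}$$

gives a log-concave density that is smooth on all of $\mathbb R^2$. It is analytic inside $K$ when $Q$ is analytic.

At the minimum of $Q$ we have $u'=-Q_{xy}/Q_{yy}$ and $v'=-Q_{xy}/Q_{xx}$. Hence $0\le u'v'<1$ there, and $u'v'$ plays the role of a squared correlation.

### 2.2 Existence for an Arbitrary Regression Function

We use two conditions.

(C1) $\rho=\cos\omega$, where $|\sin k\omega|\ge c_0k^{-\alpha}$ for some $c_0,\alpha>0$ and all integers $k\ge1$.

(C2) The function $u$ is smooth in a neighbourhood of $x_0$, and $u'(x_0)\ne0$.

By the Borel–Cantelli lemma, (C1) holds for almost every $\rho\in(-1,1)$. It implies that $\omega/\pi$ is irrational. Write $y_0=u(x_0)$.

**THEOREM 1** *Assume (C1) and (C2).*

*(i) There are a smooth function $v$ and a curved elliptical family $(K,Q)$ with centres $u$ and $v$, such that $(x_0,y_0)$ is interior to $K$ and $u'v'=\rho^2$ at the minimum of $Q$.*

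*(ii) If $u$ is analytic, then $v$ and $Q$ can be taken analytic, with the minimum of $Q$ at $(x_0,y_0)$. For any $m\ge1$, the derivatives $v^{(2)}(y_0),v^{(4)}(y_0),\dots,v^{(2m)}(y_0)$ can also be given arbitrary values.*

*Remark 1* The theorem is local: the size of $K$ depends on $u$, on $\rho$ and on any prescribed derivatives. The proof of (i) also gives a statement on a fixed scale. There are $k$ and $\varepsilon>0$, depending only on $\rho$, such that every smooth $u$ within $\varepsilon$ of $x\mapsto\rho x$ in $C^k[-2,2]$ is the first centre of a family whose set $K$ is close to the ellipse $x^2-2\rho xy+y^2\le1-\rho^2$.

*Remark 2* The difficulty lies in the smoothness of the density. The invariant curve theorem of Moser (1962) yields invariant regions, and hence uniform densities satisfying (1.1), for many pairs $(u,v)$. But those curves generally leave gaps, whereas the contours of $Q$ must fill $K$.

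*Remark 3* We do not classify all solutions of (1.1). Nor do we decide whether the new densities have counterparts that are positive on the whole plane.

### 2.3 A Functional Equation

Let $\zeta=(a,b)$ range over the closed unit disc $\mathbb D$. Let $R$ be the rotation through $\omega$, and let $\sigma(a,b)=(a,-b)$, so that $R\sigma=\sigma R^{-1}$. A function of $\zeta$ is called *even* if it is invariant under $\sigma$. We look for even functions $Z_0,Z_1$ such that

$$\begin{aligned}Z_1(R\zeta)+Z_1(R^{-1}\zeta)&=2u\{Z_0(\zeta)\},\\ Z_0(R\zeta)+Z_0(R^{-1}\zeta)&=2v\{Z_1(\zeta)\}.\end{aligned} \tag{2.2}$$

One solution is $Z_0=Z_1=a$ with $u(x)=v(x)=\rho x$. The equations are preserved by the rescaling

$$Z_i(\zeta)\to Z_i(t\zeta)/t,\qquad u(x)\to u(tx)/t,\qquad v(y)\to v(ty)/t. \tag{2.3}$$

**LEMMA 1** *Let $Z_0,Z_1$ be smooth even solutions of (2.2) that are sufficiently close to $a$ in $C^2(\mathbb D)$. Put $\Phi(\zeta)=(Z_0(\zeta),Z_1(R\zeta))$. Then $K=\Phi(\mathbb D)$ and $Q=|\Phi^{-1}|^2$ form a curved elliptical family with centres $u$ and $v$, and $u'v'=\rho^2$ at the minimum of $Q$. If $Z_0=Z_1$, then $K$ and $Q$ are also invariant under the exchange of $x$ and $y$.*

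*Proof* The map $\Phi$ is $C^2$-close to the invertible linear map $(a,b)\mapsto(a,a\cos\omega-b\sin\omega)$. So it is a diffeomorphism onto a convex set, and $Q$ has positive definite Hessian. If $\Phi(\zeta)=(x,y)$, then evenness and (2.2) give

$$\Phi(\sigma\zeta)=(x,2u(x)-y),\qquad \Phi(\sigma R^2\zeta)=(2v(y)-x,y).$$

If $Z_0=Z_1$, we also have $\Phi(\sigma R\zeta)=(y,x)$. The maps $\sigma$, $\sigma R$ and $\sigma R^2$ preserve $|\zeta|$, which proves the invariances. Differentiating (2.2) with respect to $a$ at the origin, and multiplying the two equations, gives $u'v'=\rho^2$. ■

## 3 REVERSIBLE SERIES WITH SYMMETRIC FORECASTS

If $p(x,y)=p(y,x)$, then $p$ is the density of two consecutive values of a stationary, time-reversible Markov chain. Now $u=v$, so there is no second function to adjust. Even so, the Taylor coefficients of $u$ of even order can be chosen freely, up to any finite order.

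**THEOREM 2** *Assume (C1). Let $m\ge1$, and let $d_2,d_4,\dots,d_{2m}$ be any real numbers. There is a function $u$, analytic near 0, with*

$$u(0)=0,\qquad u'(0)=\rho,\qquad u^{(2j)}(0)=d_{2j}\quad(1\le j\le m),$$

*and a stationary, time-reversible Markov chain $\{Y_t\}$ on a bounded interval around 0, with the following properties.*

*(a) The conditional density of $Y_t$ given $Y_{t-1}=x$ is symmetric about $u(x)$, for every state $x$.*

*(b) The density of $(Y_{t-1},Y_t)$ is smooth, log-concave, and analytic inside its support.*

*(c) The chain is uniformly ergodic, and hence absolutely regular at a geometric rate.*

*Remark 4* Since $m$ is arbitrary, no family depending smoothly on finitely many parameters contains all these functions $u$. In dynamical terms, each map $(x,y)\mapsto(y,2u(y)-x)$ is analytically conjugate near the origin, through $\Phi$, to the rotation $R$. Thus the locally integrable analytic maps of this form are not exhausted by those of McMillan and Suris.

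*Remark 5* Some restriction on $\rho$ is unavoidable. Suppose a curved elliptical family has $Q(x,y)=Q(y,x)$, its minimum at the origin, and $u'(0)=-1/2$. The quadratic part of $Q$ is then proportional to $x^2+xy+y^2$. Let $Q_3$ be the cubic part and put $z=-x-y$. The cubic terms of the identity $Q(y,2u(y)-x)=Q(x,y)$ give

$$Q_3(x,y)-Q_3(y,z)=Cu''(0)\,y^2(z-x),\qquad C\ne0.$$

Summing over the cyclic permutations of $(x,y,z)$ forces $u''(0)=0$.

## 4 SYMMETRY AND THE DIRECTION OF DEPENDENCE

Suppose symmetry is tested in both directions in order to decide which variable is the response. By Theorem 1, no condition on the local shape of a smooth regression function with non-zero slope, nonlinearity included, guarantees that the reverse direction is asymmetric. The next result shows that the ambiguous cases are nevertheless rare once the whole conditional density is fixed. It involves the local dependence function of Holland and Wang (1987),

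$$\gamma(x,y)=\frac{\partial^2\log p(x,y)}{\partial x\,\partial y}=\frac{\partial^2\log g(y|x)}{\partial x\,\partial y}.$$

(C3) The density $p$ is positive and four times continuously differentiable on an open convex set $O$, and vanishes outside $O$. The function $\gamma$ has no zero in $O$.

**THEOREM 3** *Assume (C3), and suppose that $p(2v(y)-x,y)=p(x,y)$ for a continuously differentiable function $v$. Then*

$$\gamma\,v''=2\gamma_x\,(v')^2+\gamma_y\,v' \tag{4.1}$$

*along the curve $x=v(y)$. Two such densities on $O$ with the same conditional density $g(y|x)$ are equal if their centres $v$ have the same value and slope at one point.*

*Remark 6* So for a given $g$, the marginal densities of $X$ for which these hypotheses hold are indexed by at most two real parameters. The number two is attained in a normal linear regression, where every normal marginal qualifies. Theorem 3 is analogous to the result of Hoyer *et al.* (2009) for additive noise, but it allows the shape of the noise to vary with the conditioning variable.

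## 5 EXAMPLES

The coefficients below come from comparing terms of degree two and three in (2.2), as described in Section 6.3.

*Example 1* The quadratic autoregression of Hyndman and Yao (2002) has centre $0.23x(16-x)$, and Theorem 1(ii) applies to this function at every $x_0\ne8$. After affine changes of the two variables, it takes the form $u(x)=\rho x+dx^2$. If we prescribe $v''(0)=0$, the construction gives

$$v(y)=\rho y-\frac{2\rho(3-8\rho^2)\,d^2}{3(1-\rho^2)(1-4\rho^2)}\,y^3+O(y^4).$$

*Example 2* In Theorem 2, take $u''(0)=2d$. The construction gives

$$u(x)=\rho x+dx^2-\frac{2(1+4\rho)\,d^2}{3(1-\rho)(1+2\rho)}\,x^3+O(x^4).$$

The pole at $\rho=-1/2$ is the obstruction of Remark 5. Higher coefficients involve the divisors $\cos j\omega-\cos\omega$, which come arbitrarily close to zero.

## 6 APPENDIX: PROOFS OF THE THEOREMS

Condition (C1) is assumed in Sections 6.1–6.4. The letter $C$ denotes constants depending only on $\omega$, $c_0$ and $\alpha$.

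### 6.1 The Linearized Equation

We work either with smooth functions on $\mathbb D$, with $C^n$ norms $|\cdot|_n$, or with holomorphic functions on the balls

$$B_s=\{(a,b)\in\mathbb C^2:|a|^2+|b|^2<s^2\},$$

with supremum norms $\|\cdot\|_s$. All data are real at real points, and every construction below preserves this property. Put $\Delta_s=\{a\in\mathbb C:|a|<s\}$.

Regard $Z=(Z_0,Z_1)$ as one function on two copies, or *sheets*, of the domain. Let $\tau(\zeta,i)=(R\zeta,1-i)$. For a function or vector field $W$, write $W^\pm$ for its pull-back by $\tau^{\pm1}$, and put $SW=(W^++W^-)/2$. Let $\langle W\rangle$ be the average of the pull-backs of $W$ over all rotations and the exchange of sheets.

With $\mathbf u=(u_0,u_1)=(u,v)$, let $\mathbf u(Z)$ equal $u_i(Z_i)$ on sheet $i$. Then (2.2) says that the *error*

$$E=SZ-\mathbf u(Z)$$

vanishes. We also use the notation

$$D=a\partial_a+b\partial_b,\qquad \{F,G\}=F_aG_b-F_bG_a,\qquad \overline F(r)=\frac1{2\pi}\int_0^{2\pi}F(r\cos\theta,r\sin\theta)\,d\theta.$$

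**LEMMA 2** *There is a linear operator $\Gamma$, acting on functions and on vector fields, such that*

$$(\Gamma W)^+-\Gamma W=\Gamma(W^+-W)=W-\langle W\rangle.$$

*It does not lower the order of vanishing at the origin. For $1/2\le s-\delta<s\le1$ and any integer $j>\alpha+1$,*

$$\|\Gamma W\|_{s-\delta}\le C\delta^{-\alpha-1}\|W\|_s,\qquad |\Gamma W|_n\le C_{n,j}|W|_{n+j}.$$

*Proof* Expand $W=\sum W_{k,\pm}$, where rotation through $\theta$ multiplies $W_{k,\pm}$ by $e^{ik\theta}$ and the exchange of sheets multiplies it by $\pm1$. Define

$$\Gamma W=\sum_{(k,\pm)\ne(0,+)}\frac{W_{k,\pm}}{\pm e^{ik\omega}-1}.$$

For $k\neq0$ the denominator has modulus at least $|\sin k\omega|\ge c_0|k|^{-\alpha}$.

Real rotations are unitary on $\mathbb C^2$, so $\|W_{k,\pm}\|_s\le\|W\|_s$. The Taylor series of $W_{k,\pm}$ has no terms of degree below $|k|-1$. By the Schwarz lemma, $\|W_{k,\pm}\|_{s-\delta}\le(1-\delta)^{|k|-1}\|W\|_s$ for $k\ne0$, and summation gives the first bound. Integrating by parts $j$ times in $\theta$ gives $|W_{k,\pm}|_n\le C_{n,j}|k|^{-j}|W|_{n+j}$, and hence the second. ■

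Let $H=Z_b\partial_a-Z_a\partial_b$, so that $HF=\{F,Z\}$, and let $J=\{Z^+,Z\}$. When $Z=a$ we have $J=\sin\omega$. So $\langle J\rangle$ is bounded away from zero whenever $Z$ is $C^1$-close to $a$, as we assume from now on. For a vector field $V$, we write $VF$ for the derivative of $F$ along $V$.

**LEMMA 3** *Let $Z$ and $h$ be even, and suppose that*

$$\langle h\,DZ\rangle=0. \tag{6.1}$$

*Put $V=\Gamma(hH)$, and let $\xi$ be the even part of $2VZ/\langle J\rangle$. Then*

$$S\xi-\mathbf u'(Z)\xi=h+\text{even part of }\frac{2}{\langle J\rangle}\Big[h\,\Gamma(\{E,Z\}^+)+VE\Big]. \tag{6.2}$$

*Proof* Write $\langle hH\rangle=W_1\partial_a+W_2\partial_b$. Then

$$aW_1+bW_2=\langle h(aZ_b-bZ_a)\rangle=0,$$

because the function being averaged is odd in $b$. Also $bW_1-aW_2=\langle h\,DZ\rangle=0$. Hence $\langle hH\rangle=0$, and Lemma 2 gives $V^+=V+hH$ and $V^-=V-(hH)^-$.

Since $HZ^+=J$ and $HZ=0$, it follows that

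$$(VZ)^+=V(Z^+)+hJ,\qquad (VZ)^-=V(Z^-).$$

Therefore

$$S(VZ)-\mathbf u'(Z)\,VZ=\tfrac12hJ+VE. \tag{6.3}$$

Next, $J-J^-=\{Z^++Z^-,Z\}=2\{E,Z\}$, so $J-\langle J\rangle=2\Gamma(\{E,Z\}^+)$. Multiply (6.3) by the $\tau$-invariant function $2/\langle J\rangle$ and take even parts. Both operations commute with $S-\mathbf u'(Z)$, and (6.2) follows. ■

To arrange (6.1) we must correct the regression function. This leads to an integral equation of Abel type.

### 6.2 The Integral Equation in the Complex Domain

Fix a small $\varepsilon_0>0$, depending only on $\omega$, and let $1/2\le s\le1$. Call an even holomorphic function $F$ on $B_s$ *nearly linear* if all derivatives of $F-a$ of orders 0 to 3 are bounded by $\varepsilon_0$. Put $c(a)=F(a,0)$.

The next lemma says that every value taken by $F$ on a ball is already taken on the axis $b=0$ of the same ball. We therefore measure the regression functions on the sets $c(\Delta_t)$. Round discs would cost a fixed amount of radius at every step of the iteration.

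**LEMMA 4** *Let $F$ be nearly linear on $B_s$, and let $0<\delta<t\le s$. Then $c$ is one-to-one on $\Delta_s$, and $F(B_t)=c(\Delta_t)$. This set contains the disc of radius $\delta/2$ about each point of $F(B_{t-\delta})$.*

*Proof* We have $|c(a)-c(a')-(a-a')|\le\varepsilon_0|a-a'|$, so $c$ is one-to-one. By Rouché's theorem, $c(\Delta_t)$ contains the disc of radius $(t-|a|)/2$ about $c(a)$. Evenness gives $F_b(a,0)=0$. So for $(a,b)\in B_t$,

$$|F(a,b)-c(a)|\le\tfrac12\varepsilon_0|b|^2\le\tfrac12\varepsilon_0(t^2-|a|^2)\le\varepsilon_0(t-|a|).$$

Hence $F(B_t)=c(\Delta_t)$. The last assertion follows on applying this identity at radius $t-\delta$. ■

**LEMMA 5** *Let $F$ be nearly linear on $B_s$. Let $G$ be holomorphic on $\Delta_s$, with $G(-r)=G(r)$, $G(0)=0$ and $|G'|\le M$. Then there is a holomorphic function $U$ on $F(B_s)$ such that*

$$\overline{U\circ F}=G\ \text{ on }\Delta_s,\qquad |U'|\le CM\delta^{-2}\ \text{ on }F(B_{s-\delta})\quad(0<\delta<s).$$

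*If $F(0)=0$, then $U$ vanishes at 0 to at least the order that $G$ does.*

*Proof* By Lemma 4, $\psi=c^{-1}\circ F$ is defined on all of $B_s$. The function $\psi-a$ is even and vanishes on $b=0$, and its derivatives up to order three are bounded by $C\varepsilon_0$. Hence $|\psi_a-1|\le C\varepsilon_0|b|^2$ and $|\psi_b|\le C\varepsilon_0|b|$. It follows that

$$\psi(r\cos\theta,r\sin\theta)=r\cos\theta+e_\theta(r),\qquad e_\theta(0)=0,\qquad |e_\theta'|\le C\varepsilon_0\sin^2\theta\ \text{ on }\Delta_s.$$

For a power series $q=\sum q_kr^k$, put $\|q\|_*=\sum|q_k|s^k$. This norm is submultiplicative. If $q(0)=0$, the Cauchy–Schwarz inequality and Parseval's identity give $\|q\|_*\le2s\sup_{\Delta_s}|q'|$. Thus $\|G\|_*\le2M$ and $\|e_\theta\|_*\le s\varepsilon\sin^2\theta$, where $\varepsilon=C\varepsilon_0\le1/4$. Since $|\cos\theta|\le1-\frac12\sin^2\theta$,

$$\big\|(r\cos\theta+e_\theta)^k-(r\cos\theta)^k\big\|_*\le s^k\,k\varepsilon\sin^2\theta\,\big(1-\tfrac14\sin^2\theta\big)^{k-1}.$$

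The mean of the right side over $\theta$ is at most $C\varepsilon s^kk^{-1/2}$. For even $k\ge2$, the mean of $\cos^k\theta$ is $m_k=2^{-k}\binom{k}{k/2}\ge C^{-1}k^{-1/2}$. Therefore

$$\big\|m_k^{-1}\,\overline{\psi^k}-r^k\big\|_*\le C\varepsilon s^k. \tag{6.4}$$

Consider the Banach space of series in $r^2$ with no constant term and finite norm $\|\cdot\|_*$. On it define

$$T\Big(\sum q_kr^k\Big)=\sum q_km_k^{-1}\,\overline{\psi^k}.$$

By (6.4), $\|T-I\|\le1/2$ when $\varepsilon_0$ is small. Let $q=T^{-1}G$, so that $\|q\|_*\le4M$, and put $w(a)=\sum q_km_k^{-1}a^k$. Then $w$ is holomorphic on $\Delta_s$, and on $\Delta_{s-\delta}$,

$$|w'|\le C\sum k^{3/2}|q_k|(s-\delta)^{k-1}\le CM\delta^{-2}.$$

For fixed $r\in\Delta_s$, the points $\psi(r\cos\theta,r\sin\theta)$ form a compact subset of $\Delta_s$. We may therefore integrate term by term, which gives $\overline{w\circ\psi}=Tq=G$. Take $U=w\circ c^{-1}$.

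Finally, $T$ does not lower the order of vanishing at 0, and so neither does the Neumann series for $T^{-1}$. ■

### 6.3 Proofs of Theorem 1(ii) and Theorem 2

We treat two cases together. In *Case A*, used for Theorem 1(ii), $u_0$ is given and only $u_1$ is corrected. In *Case B*, used for Theorem 2, $Z_0=Z_1$ and $u_0=u_1$. The operations of Lemma 3 commute with the exchange of sheets, so they preserve Case B.

Call $(Z,\mathbf u)$ *admissible at radius $s$* if each $Z_i$ is nearly linear on $B_s$, and each $u_i$ is holomorphic and bounded by 3 on $Z_i(B_s)$. Put $\nu=2\alpha+8$.

**LEMMA 6** *There is a constant $C_0$ with the following property. Let $(Z,\mathbf u)$ be admissible at radius $s$, let $1/2\le s-3\delta<s\le1$, and put $e=\|E\|_s$ and $\lambda=C_0\delta^{-\nu}e$. If $\lambda\le1$, there are an even correction $\xi$ and a correction $\boldsymbol\eta=(\eta_0,\eta_1)$, respecting the case, such that:*

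*(a) the derivatives of $\xi$ of orders 0 to 3 are bounded by $\lambda$ on $B_{s-3\delta}$;*

*(b) $\eta_i$ is holomorphic and bounded by $\lambda$ on $Z_i(B_{s-\delta})$, and this set contains $(Z_i+\xi_i)(B_{s-3\delta})$;*

*(c) the error $\tilde E$ of $(Z+\xi,\mathbf u+\boldsymbol\eta)$ satisfies $\|\tilde E\|_{s-3\delta}\le\lambda e$.*

*If $Z(0)=0$ and $E$ vanishes to order $N+1$ at the origin, then so do $\xi$, $\boldsymbol\eta$ and $\tilde E$.*

*Proof* Define

$$G(r)=\int_0^r\langle E\,DZ\rangle(t,0)\,\frac{dt}t.$$

Then $G(-r)=G(r)$, and $|G'|\le Ce$ because $|DZ|\le C|\zeta|$. Apply Lemma 5 with $F=Z_1$. Put $\boldsymbol\eta=(0,2U')$ in Case A and $\boldsymbol\eta=(U',U')$ in Case B. In both cases

$$\langle\boldsymbol\eta(Z)\,DZ\rangle(r,0)=r\frac d{dr}\overline{U\circ Z_1}(r)=\langle E\,DZ\rangle(r,0).$$

A rotation-invariant holomorphic function that vanishes on $b=0$ vanishes at all real points, and hence identically. So $h=\boldsymbol\eta(Z)-E$ satisfies (6.1). Lemma 5 gives $\|h\|_{s-\delta}\le C\delta^{-2}e$.

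Take $V$ and $\xi$ from Lemma 3. By Lemma 2 and Cauchy's estimates,

$$\|V\|_{s-2\delta}+\|\xi\|_{s-2\delta}\le C\delta^{-\alpha-3}e,\qquad \|\Gamma(\{E,Z\}^+)\|_{s-2\delta}\le C\delta^{-\alpha-2}e.$$

Another application of Cauchy's estimates gives (a). If $C_0$ is large, $\lambda\le1$ also implies $\|\xi\|_{s-2\delta}\le\delta/4$. Lemmas 4 and 5 then give (b).

The new error is

$$\begin{aligned}\tilde E={}&\big[S\xi-\mathbf u'(Z)\xi-h\big]-\big[\mathbf u(Z+\xi)-\mathbf u(Z)-\mathbf u'(Z)\xi\big]\\&-\big[\boldsymbol\eta(Z+\xi)-\boldsymbol\eta(Z)\big].\end{aligned}$$

On $B_{s-2\delta}$, the first bracket is at most $C\delta^{-\alpha-4}e^2$, by (6.2). For the other two, use Cauchy's estimates on the discs of radius $\delta/2$ supplied by Lemma 4. They are at most $C\delta^{-2\alpha-8}e^2$ and $C\delta^{-\alpha-6}e^2$ respectively. This proves (c).

Under the last hypothesis, $G$ and $U$ vanish to order $N+2$. Hence $\boldsymbol\eta$, $h$, $V$, $\xi$ and $\tilde E$ vanish to order $N+1$. ■

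*Starting values.* In Case A, make affine changes of $x$ and of $y$ so that $x_0=y_0=0$ and $u'(0)=\rho$. This is possible because $\rho\neq0$ and $u'(x_0)\neq0$. In both cases, begin with $Z_i=a$ and with linear term $\rho x$ in each $u_i$. We remove the terms of $E$ of degrees $k=2,\dots,N=2m$ in turn.

Let $Z^{[k]}$ be the part of $Z$ of degree $k$, and $\mathbf u^{[k]}$ the pair of $k$th Taylor coefficients of $\mathbf u$. The equation at degree $k$ is

$$(S-\rho)Z^{[k]}=\mathbf u^{[k]}a^k+\text{terms already determined}.$$

A basis of the even homogeneous polynomials of degree $k$ consists of the functions $r^k\cos j\theta$, with $0\le j\le k$ and $k-j$ even, taken with equal or opposite signs on the two sheets. The corresponding eigenvalues of $S-\rho$ are $\pm\cos j\omega-\cos\omega$. As $\omega/\pi$ is irrational, the only zero occurs for $j=1$ with equal signs.

For even $k$ the equation can therefore be solved for any $\mathbf u^{[k]}$, and we insert the prescribed values. For odd $k$ there is one linear condition. The coefficient of $r^k\cos\theta$ in $a^k$ is positive, so this condition is met by a choice of $u_1^{[k]}$ in Case A, and of $u_0^{[k]}=u_1^{[k]}$ in Case B.

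We now have an error that vanishes to order $N+1$. Apply (2.3) with $t$ small. Then the derivatives of $Z-a$ up to order three are bounded by $\varepsilon_0/2$ on $B_1$, and $|u_i|\le2$ on $Z_i(B_1)$. Moreover $e_0=\|E\|_1$ is as small as we wish.

*Iteration.* Let $s_0=1$, $\delta_n=2^{-n}/12$ and $s_{n+1}=s_n-3\delta_n$, so that $s_n$ decreases to $1/2$. Apply Lemma 6 repeatedly. Let $e_n$ be the norm of the $n$th error on $B_{s_n}$, and put $\lambda_n=C_0\delta_n^{-\nu}e_n$. By (c),

$$\lambda_{n+1}\le2^\nu\lambda_n^2.$$

Choose $t$ so that $\lambda_0\le\min(2^{-\nu-1},\varepsilon_0/4)$. By induction $\lambda_n\le2^{-n}\lambda_0$, and the corrections add up to at most $\varepsilon_0/2$. So by (a) and (b), every iterate is admissible.

The functions $Z_i$ converge uniformly on $B_{1/2}$. Each iterate has $Z_i(0)=0$, so $Z_i(B_{1/2})\supset\Delta_{1/4}$ by the proof of Lemma 4. Hence the functions $u_i$ converge uniformly on $\Delta_{1/4}$. The limits are holomorphic and satisfy (2.2) near the origin. Their Taylor coefficients up to degree $N$ are those of the starting values, and in Case A the function $u_0$ has not been changed.

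A further rescaling (2.3) makes Lemma 1 applicable, and yields an analytic $Q$ with its minimum at the origin. Undoing the changes of scale proves Theorem 1(ii).

*The Markov chain.* In Case B, the density (2.1) is symmetric in $x$ and $y$. It defines a stationary reversible chain with properties (a) and (b) of Theorem 2. It remains to prove (c).

In the rescaled coordinates, the state space is an open interval $I$ close to $(-1,1)$, and $u'$ is uniformly close to $\rho$. So $u$ is a contraction that maps $\bar I$ into $I$ and fixes 0. Each transition density is symmetric and unimodal, so it gives probability at least $1/2$ to the central half of its support. That half lies in the compact set

$$I_0=\{(y+y')/2:\ y\in u(\bar I),\ y'\in\bar I\}\subset I.$$

The transition density is continuous on $I\times\mathbb R$ and positive inside $K$, in particular at each point $(x,u(x))$. The iterates of $u$ tend to 0 uniformly. Hence, for some $k$ and some compact interval $I_1$ around 0, the $k$-step density is positive on $I_0\times I_1$. It is lower semicontinuous by Fatou's lemma, so it has a positive lower bound there. Thus Doeblin's condition holds in $k+1$ steps, which proves (c). ■

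### 6.4 Proof of Theorem 1(i)

We use the implicit function theorem with quadratic error of Hamilton (1982, Part III, Theorem 3.3.1), in the following form.

*Let $\mathcal F,\mathcal G,\mathcal H$ be tame Fréchet spaces, let $\mathcal U\subset\mathcal F\times\mathcal G$ be open, and let $\mathcal A:\mathcal U\to\mathcal H$ be smooth tame with $\mathcal A(f_0,g_0)=0$. Suppose there are smooth tame maps $\mathcal V(f,g)k$, linear in $k\in\mathcal H$, and $\mathcal Q(f,g)(k',k)$, bilinear in $k',k\in\mathcal H$, such that on $\mathcal U$*

$$\partial_g\mathcal A(f,g)\,\mathcal V(f,g)k=k+\mathcal Q(f,g)\big(\mathcal A(f,g),k\big).$$

*Then for every $f$ near $f_0$ there is a $g$ with $(f,g)\in\mathcal U$ and $\mathcal A(f,g)=0$.*

We also use standard facts from Part II of that paper. Spaces of smooth functions on compact manifolds with boundary, and their tame direct summands, are tame. Differentiation, integration, products, composition, extension to a larger domain and inversion of diffeomorphisms are smooth tame operations. If a smooth tame family of linear maps has a continuous tame family of inverses, then the inverses are smooth tame.

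Take $f=u\in C^\infty[-2,2]$ and $g=(Z,v)$, with $Z$ smooth and even on the two copies of $\mathbb D$ and $v\in C^\infty[-2,2]$. Let $\mathcal A$ be the error $E$. Let $\mathcal U$ be a neighbourhood of the linear solution of (2.2), small enough for Lemma 1 and for the following real counterpart of Lemma 5.

**LEMMA 7** *Let $F$ be even and sufficiently near $a$ in $C^\infty(\mathbb D)$, and let $G\in C^\infty[-1,1]$ satisfy $G(-r)=G(r)$. Then $\overline{U\circ F}=G$ has a solution $U\in C^\infty[-2,2]$ that is linear in $G$ and smooth tame in $(F,G)$.*

*Proof* Extend $c=F(\cdot,0)$ to a diffeomorphism of $[-2,2]$ equal to the identity near the endpoints. By Taylor's formula, $\psi=c^{-1}\circ F=a+b^2\chi$, where $\chi$ is small and smooth tame in $F$. The map

$$\Psi(a,b)=\big(a+b^2\chi,\ b\,(1-2a\chi-b^2\chi^2)^{1/2}\big)$$

is near the identity and preserves $a^2+b^2$. It is therefore a diffeomorphism of $\mathbb D$ preserving each circle about the origin.

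Let $\mu$ be the Jacobian of $\Psi^{-1}$, averaged over the four points $(\pm a,\pm b)$. For $w$ with $w(-a)=w(a)$, a change of variable on each circle gives

$$\overline{w\circ\psi}=\overline{w(a)\mu(a,b)}=:A_\mu w.$$

It suffices to solve $A_\mu w=G$, since we may then extend $w$ and take $U=w\circ c^{-1}$.

Define

$$LG(r)=\frac d{dr}\Big\{r\int_0^{\pi/2}G(r\sin\beta)\sin\beta\,d\beta\Big\}.$$

For $G=A_\mu w$, the integral is the mean of $w(a)\mu(a,b)$ over the sphere of radius $r$ in $\mathbb R^3$. On that sphere, $a$ is uniformly distributed. So the expression in braces equals

$$\int_0^rw(a)\,\frac1{2\pi}\int_0^{2\pi}\mu\big(a,\sqrt{r^2-a^2}\cos\theta\big)\,d\theta\,da.$$

The function $\mu_1=\mu_b/b$ is smooth. Differentiating in $r$ gives $LA_\mu=I+N_\mu$, where

$$\begin{aligned}N_\mu w(r)={}&\{\mu(r,0)-1\}w(r)\\&+\frac{r^2}{2\pi}\int_0^1\!\!\int_0^{2\pi}w(rt)\,\mu_1\big(rt,r\sqrt{1-t^2}\cos\theta\big)\cos^2\theta\,d\theta\,dt.\end{aligned}$$

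In particular $LA_1=I$. Also $A_1L=I$: this holds for even polynomials, on which $A_1$ is bijective, and extends by continuity.

Restrict $F$ so that $|\mu-1|_3$ is small. Then $|N_\mu w|_0\le\frac12|w|_0$. For $n\ge1$, Leibniz's rule, the bound $t^n\le1$ and interpolation give

$$|(N_\mu w)^{(n)}|_0\le\tfrac12|w^{(n)}|_0+C_n\big(|w|_{n-1}+|\mu|_{n+2}|w|_0\big).$$

So $N_\mu$ is a contraction in each space $C^n$, for an equivalent norm that gives sufficiently small weights to the higher derivatives. Hence $I+N_\mu$ is invertible on smooth even functions, and the inverse depends continuously on $\mu$. Induction on $n$ gives the tame estimate

$$|(I+N_\mu)^{-1}q|_n\le C_n\big(|q|_n+|\mu|_{n+2}|q|_0\big).$$

Thus $w=(I+N_\mu)^{-1}LG$ is smooth tame in $(F,G)$. It satisfies $A_\mu w=A_1LA_\mu w=A_1LG=G$. ■

The derivative of $E$ with respect to $(Z,v)$, in the direction $(\xi,\eta_1)$, is

$$S\xi-\mathbf u'(Z)\xi-\boldsymbol\eta(Z),\qquad \boldsymbol\eta=(0,\eta_1). \tag{6.5}$$

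Given an even function $k$, apply Lemma 7 with $F=Z_1$ and

$$G(r)=-\int_0^r\langle k\,DZ\rangle(t,0)\,\frac{dt}t.$$

The factor $1/t$ cancels against $D=t\partial_t$, so $G$ is smooth tame in $(Z,k)$. Put $\eta_1=2U'$ and $h=k+\boldsymbol\eta(Z)$. As in Lemma 6, $h$ satisfies (6.1). Take $\xi$ from Lemma 3, and define $\mathcal Vk=(\xi,\eta_1)$.

By (6.2), the expression (6.5) equals $k$ plus a term that is bilinear in $(E,k)$. By Lemmas 2 and 7, both this term and $\mathcal V$ are smooth tame. Hamilton's theorem therefore solves (2.2) for every $u$ in a neighbourhood of $x\mapsto\rho x$ in $C^\infty[-2,2]$. Lemma 1 turns each solution into a curved elliptical family with the origin interior to $K$.

Finally, for $u$ satisfying (C2), the function

$$x\mapsto\frac{\rho\,\{u(x_0+tx)-y_0\}}{t\,u'(x_0)}$$

tends to $x\mapsto\rho x$ in $C^\infty[-2,2]$ as $t\to0$. Apply the result to it with $t$ small, and undo the affine changes of $x$ and $y$. ■

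### 6.5 Proof of Theorem 3

Let $\ell=\log p$ on $O$. Each horizontal section of $O$ is an open interval symmetric about $v(y)$, so $(v(y),y)\in O$. Symmetry gives $\ell_x=\ell_{xxx}=0$ at this point.

Differentiating $\ell_x(v(y),y)=0$ gives $\ell_{xx}v'+\gamma=0$. So neither $\ell_{xx}$ nor $v'$ vanishes along the curve, and $v$ is twice continuously differentiable by the implicit function theorem. A second differentiation, together with $\ell_{xxx}=0$, gives

$$\ell_{xx}v''+2\gamma_xv'+\gamma_y=0.$$

Multiplying by $v'$ yields (4.1).

Now let $p_1$ and $p_2$ be two such densities with the same $g(y|x)$. They have the same $\gamma$, which is twice continuously differentiable and non-zero. By uniqueness for the initial value problem (4.1), they have the same centre $v$.

The function $q=\log(p_1/p_2)$ depends on $x$ only, and satisfies $q(2v(y)-x)=q(x)$ on $O$. Differentiating in $y$ gives $q'(2v(y)-x)=0$, since $v'\ne0$. The reflection maps $O$ onto itself, so $q$ is constant. Both densities integrate to one, and hence $p_1=p_2$. ■
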